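\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aent}{\overline{\Gamma_n^*}}
\newcommand{\h}[1]{\mathrm{h}\left({#1}\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal Continuity Constants of Information Measures for Bounded Densities with a Finite Moment}
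\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the densities on $\bR^n$ whose supremum and $\alpha$th moment are below fixed levels, and an arbitrary linear combination of the differential entropies of their marginals. We show that its modulus of continuity at total variation distance $\eps\to0$ is asymptotic to $\kappa\,\eps\log(1/\eps)$, where $\kappa$ is a width of a convex body built from the almost entropic cone. For entropy, conditional entropy and mutual information, $\kappa$ equals $n/\alpha+1$, $n/\alpha+2$ and $n/\alpha+3$. Combined with a theorem of Yashfe, the formula implies that, for fixed rational $\alpha$, no algorithm can decide for all $n$ and all integer combinations whether the constant in a valid continuity bound can be lowered.
\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} information measures of a random vector $\bX=(X_1,\dots,X_n)$ with density $p$ have the form
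\begin{equation}\label{eq:F}
F_\lambda(p)=\sum_{S}\lambda(S)\,\h{p_S},
\end{equation}
where $S$ ranges over the nonempty sets of coordinates, $p_S$ is the density of $\bX_S=(X_i)_{i\in S}$, and $\h{p_S}=-\int p_S\log p_S$. Conditional entropy, mutual information and conditional mutual information are examples. When $p$ is known only approximately, one needs to know how much $F_\lambda(p)$ can change.

Ghourchian, Gohari and Amini \cite{GGA} studied this question for the joint entropy. Their class $(\alpha,v,m)\text{--}\mathcal{AC}^n$ consists of the densities with $\alpha$th moment below $v$ and supremum below $m$. For two members at a small distance $\eps=\frac12\|p-q\|_1$, their theorem gives
\begin{equation}\label{eq:GGA}
|\h{p}-\h{q}|\le\Big(\frac{2n}{\alpha}+4\Big)\eps\log\frac1\eps+O(\eps).
\end{equation}
The marginals of a member may be unbounded, so this theorem cannot be applied to the other terms of \eqref{eq:F}. Moreover, a term-by-term estimate ignores the cancellation between the terms.

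We briefly review related work. Criteria for the convergence of differential entropy are given in \cite{Piera,Godavarti}. For discrete and quantum entropy under an energy constraint, the exact modulus of continuity is found in \cite{BDJ,BDJS}, improving on \cite{Winter}. The analogous result for relative entropy under a bounded likelihood ratio is in \cite{BLT}. The exact modulus of conditional entropy is known for finite alphabets \cite{AS} and finite-dimensional quantum systems \cite{Berta26}. The work closest to ours is that of Shirokov \cite{Shirokov20,Shirokov22}, who bounds the variation of general multipartite quantities under energy constraints without splitting them into terms. Some of those bounds are asymptotically tight as the dimension or the energy grows. We are not aware of an earlier result that gives the best constant for every combination \eqref{eq:F} under a fixed moment constraint, or that gives it for mutual information on the class of \cite{GGA}.

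In this paper we determine how far a bound of the form \eqref{eq:GGA} can be improved, for every $\lambda$. The infimum of the valid coefficients of $\eps\log(1/\eps)$ is the width, in the direction $\lambda$, of one convex body that depends only on $n$ and $\alpha$. The main step is a construction that realizes every point of this body. We evaluate the width for the standard measures. For the joint entropy it is $n/\alpha+1$, as the discrete results suggest. For mutual information it is $n/\alpha+3$, whereas adding the optimal bounds for its three terms gives $3n/\alpha+3$. For conditional mutual information, an additional term $\eps\log\log(1/\eps)$ is needed exactly when the number of conditioning coordinates equals $\alpha$. Finally, the optimal constants encode all linear information inequalities, which lets us transfer the undecidability results of \cite{Yashfe,Undec} to them. Throughout, $n,\alpha,v,m$ are fixed as $\eps\to0$, and we do not optimize the $O(\eps)$ term.

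Several of our tools are known. Splitting two distributions into a common part and two remainders is the maximal coupling method \cite{Sason,Shirokov22}. Realizing entropy vectors by type classes goes back to \cite{ChanYeung}, and the passage between discrete and differential entropy vectors to \cite{Chan}. The new ingredient is to use the common part to hide the remainders from selected marginals, and to find the exact cost of doing so.

Section \ref{sec:def} contains the definitions and the results that we quote. The theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}, using four lemmas from the appendix.

\section{Definitions and Notations}\label{sec:def}
Logarithms are natural, $t_+=\max(t,0)$, $\ind{\cdot}$ is an indicator, and $D(\cdot\|\cdot)$ is relative entropy. We put $N=\{1,\dots,n\}$ and $L=\log(1/\eps)$. A \emph{set function} is a real vector indexed by the nonempty subsets of $N$, extended by $z(\emptyset)=0$. We write $z(i)$ for $z(\{i\})$, $AB$ for $A\cup B$, and $\ip{\lambda}{z}=\sum_S\lambda(S)z(S)$. The set function equal to $1$ on all nonempty sets is $\one$. For an integrable $u\ge0$ on $\bR^n$, the marginal $u_S$ is obtained by integrating out the coordinates outside $S$.

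\begin{definition}[\cite{GGA}]
For $\alpha,v,m>0$, the class $\cC=(\alpha,v,m)\text{--}\mathcal{AC}^n$ consists of the probability densities $p$ on $\bR^n$ with
\[
\int\sum_{i=1}^n|x_i|^\alpha\,p(\bx)\ud\bx<v
\qquad\text{and}\qquad
\operatorname*{ess\,sup}p<m.
\]
\end{definition}

\begin{remark}
Marginals of members can be unbounded. If $\alpha/(1+\alpha)<\theta<1$, the uniform density on $\{0<x_1<1,\ 0<x_2<\theta x_1^{\theta-1}\}$ has a finite $\alpha$th moment, and its first marginal is $\theta x_1^{\theta-1}$. Nevertheless, all marginal entropies are finite on $\cC$, by Lemma \ref{lem:est}.
\end{remark}

\begin{definition}[Modulus of Continuity]
For nonempty $\cC$ and a set function $\lambda$, let
\[
\omega_\lambda(\eps)=\sup\big\{|F_\lambda(p)-F_\lambda(q)|:\ p,q\in\cC,\ \tfrac12\|p-q\|_1\le\eps\big\}.
\]
A number $k$ is \emph{admissible} for $\lambda$ if $\omega_\lambda(\eps)\le k\,\eps\log(1/\eps)+O(\eps)$ as $\eps\to0$.
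\end{definition}

Implied constants may depend on $n,\alpha,v,m,\lambda$, but not on $\eps$, $p$ or $q$.

\begin{definition}[Entropy Cones]
Let $\Gamma_n^*$ be the set of functions $S\mapsto H(U_S)$, where $U_1,\dots,U_n$ take finitely many values. Members of its closure $\aent$ are \emph{almost entropic}. Let $\cM_n$ be the linear space of \emph{modular} functions $S\mapsto\sum_{i\in S}a_i$, with $a_i\in\bR$. Let $\cD_n$ be the closure of $\Gamma_n^*+\cM_n$. A set function $b$ is \emph{balanced} if it is orthogonal to $\cM_n$.
\end{definition}

We use the following known facts. Facts (F2)--(F6) are needed only for Corollary \ref{cor}.
\begin{itemize}
\item[(F1)] The set $\aent$ is a convex cone. It is contained in the polyhedral cone $\Gamma_n$ of nondecreasing submodular set functions, with equality for $n\le3$ \cite{ZY97}.
\item[(F2)] For $n\ge4$, the cone $\aent$ is not polyhedral \cite{Matus}.
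\item[(F3)] If $\eta$ is almost entropic, then so is $\eta^{\rm ti}(S)=\eta(S)-\sum_{i\in S}[\eta(N)-\eta(N\setminus\{i\})]$ \cite[Theorem 1]{MC}.
\item[(F4)] The rank function of a connected matroid on $n\ge2$ elements spans an extreme ray of $\Gamma_n$ \cite{Nguyen}.
\item[(F5)] No algorithm decides whether the rank function of a given finite matroid is almost entropic \cite{Yashfe}.
\item[(F6)] No algorithm decides, given $n$ and an integer set function $a$, whether $\ip{a}{\eta}\le0$ for all $\eta\in\Gamma_n^*$ \cite{Undec}.
\end{itemize}
By (F1), $\cD_n$ is a closed convex cone of submodular functions.

\begin{definition}[Feasible Pairs]\label{def:K}
A pair $(\eta,d)$ of set functions is \emph{feasible} if
\begin{align}
&\eta\in\cD_n,\qquad 0\le d(S)\le d(T)\le1 &&\text{for } S\subseteq T,\label{eq:K1}\\
&\eta(i)\le d(i)/\alpha &&\text{for } i\in N,\label{eq:K2}\\
&\eta(S)\ge-\Big(1+\frac{n-|S|}{\alpha}\Big)d(S) &&\text{for } S\ne\emptyset.\label{eq:K3}
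\end{align}
We put $\cK=\{\eta+d:(\eta,d)\text{ is feasible}\}$ and
\begin{equation}
\kappa(\lambda)=\max_{z\in\cK}\ip{\lambda}{z}-\min_{z\in\cK}\ip{\lambda}{z}.
\end{equation}
\end{definition}

\begin{remark}
Since $\eta(S)\le\sum_{i\in S}\eta(i)$, the feasible pairs form a compact convex set. Every $d$ as in \eqref{eq:K1} is feasible with $\eta=0$. Hence $\cK$ has nonempty interior, and $\kappa(\lambda)>0$ for $\lambda\ne0$. In the proofs, $L\eta(S)$ is the entropy of the displaced mass in the coordinates $S$, and $Ld(S)$ is its relative entropy with respect to $p_S$.
\end{remark}

\section{Main Results}\label{sec:main}
In all the statements below, the class $\cC$ is assumed to be nonempty.

\begin{theorem}\label{thm:main}
For every set function $\lambda$, as $\eps\to0$,
\begin{align}
\omega_\lambda(\eps)&\le\kappa(\lambda)\,\eps\log\frac1\eps+O\Big(\eps\log\log\frac1\eps\Big),\label{eq:upper}\\
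\omega_\lambda(\eps)&\ge\big(\kappa(\lambda)-o(1)\big)\,\eps\log\frac1\eps.\label{eq:lower}
\end{align}
Thus every $k>\kappa(\lambda)$ is admissible, and no $k<\kappa(\lambda)$ is.
\end{theorem}

In particular, the optimal constant does not depend on $v$ or $m$, and no $F_\lambda$ with $\lambda\neq0$ is Lipschitz on $\cC$. For the standard measures the constant has a closed form.

\begin{theorem}\label{thm:table}
In each row below, let the index sets be disjoint nonempty subsets of $N$. They need not cover $N$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cll}
\hline
&$F_\lambda$&$\kappa(\lambda)$\\
\hline
(a)&$\h{\bX_A}$&$n/\alpha+1$\\
(b)&$\h{\bX_A\mid\bX_C}$&$n/\alpha+2$\\
(c)&$I(\bX_A;\bX_B)$&$n/\alpha+3$\\
(d)&$\sum_{l=1}^J\h{\bX_{A_l}}-\h{\bX_{A_1\cdots A_J}}$, $J\ge2$&$n/\alpha+J+1$\\
(e)&$I(\bX_A;\bX_B\mid\bX_C)$&$n/\alpha+2+(1-|C|/\alpha)_+$\\
\hline
\end{tabular}
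\end{center}
The number $\kappa(\lambda)$ is itself admissible in all these cases, except in (e) with $|C|=\alpha$. In that case
\begin{equation}\label{eq:critical}
\omega_\lambda(\eps)=\Big(\frac n\alpha+2\Big)\eps\log\frac1\eps+\eps\log\log\frac1\eps+O(\eps).
\end{equation}
\end{theorem}

So the order of the remainder in \eqref{eq:upper} cannot be reduced in general. The exceptional case occurs, for instance, under a second moment constraint when one conditions on two coordinates.

For $n\le3$, (F1) makes the computation of $\kappa$ a linear program. For larger $n$, the next theorem shows that the almost entropic cone cannot be eliminated from the answer. Let $\tau$ be the coefficient vector of total correlation, $\ip{\tau}{z}=\sum_iz(i)-z(N)$. Let $\Delta(\lambda)$ be the maximum minus the minimum of $\ip{\lambda}{d}$ over the finitely many nondecreasing $\{0,1\}$-valued set functions $d$.

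\begin{theorem}\label{thm:univ}
Let $n\ge2$, let $b$ be balanced, and put
\[
M=\sum_S|b(S)|,\qquad\lambda=M\tau+b,\qquad
\rho(b)=\max\{\ip{b}{\eta}:\eta\in\cD_n,\ \ip{\tau}{\eta}=1\}.
\]
Then $\kappa(\lambda)$ is admissible, and
\begin{equation}\label{eq:univ}
\kappa(\lambda)=\Big(1+\frac n\alpha\Big)\big(M+\rho(b)\big)+\Delta(\lambda).
\end{equation}
In particular, $k_b=(1+n/\alpha)M+\Delta(\lambda)$ is admissible for $\lambda$ if and only if $\sum_Sb(S)H(U_S)\le0$ for all finitely valued $U_1,\dots,U_n$.
\end{theorem}

\begin{corollary}\label{cor}
(i) For $n\ge4$, $\kappa$ is not a maximum of finitely many linear functions of $\lambda$.

(ii) Fix a rational $\alpha>0$, and for each $n$ fix $v,m$ with $\cC\ne\emptyset$. Given $n$, an integer set function $\lambda$ and a rational $k$, it is undecidable whether $k$ is admissible.

(iii) In the setting of (ii), even under the promise that $k$ is admissible, it is undecidable whether some smaller number is admissible.
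\end{corollary}

\begin{example}
Let $n=4$, and let $b$ be the coefficient vector of the Zhang--Yeung inequality \cite{ZY98},
\[
2I(U_3;U_4)-I(U_1;U_2)-I(U_1;U_3,U_4)-3I(U_3;U_4|U_1)-I(U_3;U_4|U_2)\le0.
\]
Equality holds when $U_2=U_3$ is a fair bit and $U_1,U_4$ are constant. Hence $\rho(b)=0$, and $k_b$ is the optimal constant for $\lambda=M\tau+b$. Some member of $\Gamma_4$ violates the inequality. Therefore, by the choice of pairs in Section \ref{sec:univ}, replacing $\cD_4$ in Definition \ref{def:K} by the cone of all submodular functions gives a constant strictly larger than $k_b$.
\end{example}

\section{Proofs of the Main Results}\label{sec:proofs}
We assume throughout that $\eps\le\ue^{-2}$.

\subsection{Proof of \eqref{eq:upper}: Upper bound on the modulus}
Let $p,q\in\cC$ satisfy $\frac12\|p-q\|_1\le\eps$. The function $\min(p,q)$ has mass at least $1-\eps$. Scale it down to a function $r$ of mass exactly $1-\eps$. Then
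\[
p=r+\eps f,\qquad q=r+\eps g
\]
for probability densities $f$ and $g$. Define
\begin{equation}\label{eq:profile}
\eta(S)=\frac{\h{f_S}}{L},\qquad d(S)=\frac{D(f_S\|p_S)}{L},\qquad z=\eta+d,
\end{equation}
and define $\eta',d',z'$ in the same way from $g$ and $q$. Since $Lz(S)=\bE_f\log(1/p_S)$, Lemma \ref{lem:first} gives
\begin{equation}\label{eq:diff}
F_\lambda(p)-F_\lambda(q)=\eps L\ip{\lambda}{z-z'}+O(\eps).
\end{equation}

By Lemma \ref{lem:cone}, $\eta\in\cD_n$. The function $d$ is nondecreasing by data processing, and $0\le d\le1$ because $f_S\le p_S/\eps$. So \eqref{eq:K1} holds. By Lemma \ref{lem:est}, with $\gamma=1/\alpha$, the conditions \eqref{eq:K2} and \eqref{eq:K3} hold up to an additive error $\xi=O(L^{-1}\log L)$, uniformly in $p$ and $q$.

Put $t=\max(1,\alpha)\xi$. Replacing $d$ by $d+t\one$ absorbs both errors, so the pair $(\eta,d+t\one)/(1+t)$ is feasible. The same applies to $(\eta',d')$. Thus $z+t\one$ and $z'+t\one$ lie in $(1+t)\cK$, and
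\[
|\ip{\lambda}{z-z'}|\le(1+t)\kappa(\lambda).
\]
Together with \eqref{eq:diff}, this proves \eqref{eq:upper}.

\subsection{Proof of \eqref{eq:lower}: Lower bound on the modulus}
Call a function $u\ge0$ on $\bR^n$ \emph{$\sigma$-small} if its mass, its essential supremum and $\int\sum_i|x_i|^\alpha u(\bx)\ud\bx$ are all at most $\sigma$. Lemma \ref{lem:glue} plants any two sufficiently small functions in members of $\cC$. We therefore construct small functions with prescribed marginals.

Call a feasible pair \emph{strict} if all inequalities in \eqref{eq:K2} and \eqref{eq:K3} are strict, $d(S)>0$ for $S\ne\emptyset$, and $\eta\in\Gamma_n^*+\cM_n$. Strict pairs are dense among feasible pairs. Indeed, mixing with the pair $(0,\one)$ gives the strict inequalities, and these survive a small perturbation of $\eta$ into $\Gamma_n^*+\cM_n$.

Fix a strict pair $(\eta,d)$ and $\sigma>0$. We claim that for all small $\eps$ there are a probability density $f$ and a $\sigma$-small $u\ge\eps f$ such that
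\begin{equation}\label{eq:claim}
\bE_f\log\frac1{u_S}=L\big(\eta(S)+d(S)\big)+o(L)\qquad\text{for all }S\ne\emptyset.
\end{equation}

\emph{The displaced mass.} Write $\eta(S)=H(U_S)+\sum_{i\in S}a_i$. Choose joint types of length $\lfloor L\rfloor$ that converge to the law of $(U_1,\dots,U_n)$ as $\eps\to0$. Let $(V_1,\dots,V_n)$ be an $n$-tuple of strings drawn uniformly from the joint type class. By permutation invariance, $V_S$ is uniform on the marginal type class, which has $\ue^{LH(U_S)+o(L)}$ elements \cite[Theorem 11.1.3]{Cover}.

Label the possible values of each $V_i$ by consecutive integers starting at $0$. Let $f$ be the density of the vector
\[
Y_i=\ue^{a_iL}(V_i+W_i),\qquad i\in N,
\]
where the $W_i$ are uniform on $[0,1)$ and independent of each other and of the strings. Then $f_S$ is uniform on a subset of $[0,\infty)^S$ of volume $\ue^{L\eta(S)+o(L)}$. Also, $0\le Y_i\le\ue^{L\eta(i)+o(L)}$.

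\emph{The masks.} For each nonempty $T\subseteq N$, put $w_T=\eps^{d(T)}$, $\ell_T=w_T^{-1/\alpha}/L$, and
\[
\mu^T(\bx)=w_T\,f_T(\bx_T)\prod_{i\notin T}\frac{\ind{-\ell_T\le x_i<0}}{\ell_T}.
\]
This function imitates $f$ in the coordinates $T$ and avoids its support in every other coordinate. Let
\[
u=\eps f+\sum_{T\ne\emptyset}\mu^T.
\]

The mass of $\mu^T$ is $w_T$, which tends to $0$. Its supremum is
\[
\exp\Big(-L\Big[\eta(T)+\Big(1+\frac{n-|T|}{\alpha}\Big)d(T)\Big]+o(L)\Big),
\]
which tends to $0$ because \eqref{eq:K3} is strict. Its $\alpha$th moment is at most
\[
\sum_{i\in T}\exp\big(-L[d(T)-\alpha\eta(i)]+o(L)\big)+nL^{-\alpha},
\]
which tends to $0$ because $\alpha\eta(i)<d(i)\le d(T)$. Since $\eps f\le\mu^N$, the function $u$ is $\sigma$-small for all small $\eps$.

Now fix $S\ne\emptyset$. If $S\not\subseteq T$, the $S$-marginal of $\mu^T$ vanishes on $[0,\infty)^S$. If $S\subseteq T$, it equals $w_Tf_S$. Hence
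\[
u_S=\Big(\eps+\sum_{T\supseteq S}w_T\Big)f_S\qquad\text{on }[0,\infty)^S.
\]
By \eqref{eq:K1}, the factor in parentheses lies between $w_S$ and $2^nw_S$. This proves \eqref{eq:claim}.

Apply the claim to two strict pairs $(\eta,d)$ and $(\eta',d')$, with the $\sigma$ of Lemma \ref{lem:glue}. That lemma gives
\[
\liminf_{\eps\to0}\frac{\omega_\lambda(\eps)}{\eps L}\ge\ip{\lambda}{\eta+d}-\ip{\lambda}{\eta'+d'}.
\]
By density, the supremum of the right side is $\kappa(\lambda)$. This completes the proof of Theorem \ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:table}: The standard measures}
Let $\eta,d,z$ be as in \eqref{eq:profile}, and write $\lesssim$ for an inequality that holds up to an additive $O(1/L)$. Lemma \ref{lem:est}, with $\gamma=0$, gives
\begin{equation}\label{eq:crude}
\eta(S)\lesssim\frac{|S|}{\alpha},\qquad
-\frac{n-|S|}{\alpha}\lesssim z(S)\lesssim1+\frac{|S|}{\alpha}.
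\end{equation}
We confine $\ip{\lambda}{z}$ to an interval whose length is the entry in the table. The same interval serves for $z'$, so \eqref{eq:diff} then bounds $\omega_\lambda$. Row (a) is covered by \eqref{eq:crude}, and (c) is the case $J=2$ of (d).

For (b) we have
\[
-1-\frac{n-|A|}{\alpha}\lesssim z(AC)-z(C)\lesssim1+\frac{|A|}{\alpha}.
\]
The left side follows from \eqref{eq:crude}. The right side uses $\eta(AC)-\eta(C)\le\eta(A)$ and $d(AC)-d(C)\le1$.

In (d) and (e), submodularity gives $\ip{\lambda}{\eta}\ge0$, and \eqref{eq:K1} gives $\ip{\lambda}{d}\ge-1$. So $\ip{\lambda}{z}\ge-1$. In (d), \eqref{eq:crude} gives $\ip{\lambda}{z}\lesssim J+n/\alpha$. In (e),
\begin{align*}
\ip{\lambda}{z}&=z(AC)+z(BC)-z(C)-z(ABC)\\
&\le\eta(A)+\eta(B)+2+\big[\eta(C)-d(C)\big]-z(ABC).
\end{align*}
We bound the bracket by Lemma \ref{lem:est} with $S=C$ and $\gamma=1$, and the other terms by \eqref{eq:crude}. This yields
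\begin{equation}\label{eq:cmi}
\ip{\lambda}{z}\lesssim\max\Big(2+\frac{n-|C|}{\alpha},\ 1+\frac n\alpha\Big)+\ind{|C|=\alpha}\frac{\log L}{L}.
\end{equation}
Thus the entries of the table are admissible outside the exceptional case, and the upper bound in \eqref{eq:critical} holds. By Theorem \ref{thm:main}, $\kappa(\lambda)$ is at most the entry in every case.

For the reverse inequality, we show that feasible pairs reach both ends of each interval. For $Q\subseteq N$, and for $T\subseteq N\setminus Q$ with $|T|\in\{1,2\}$, consider
\begin{align*}
P_1(T):&\quad\eta(S)=0,&&d(S)=\ind{T\subseteq S};\\
P_2(Q):&\quad\eta(S)=\frac{|S\setminus Q|}{\alpha},&&d(S)=\ind{S\not\subseteq Q};\\
P_3(T,Q):&\quad\eta(S)=\frac{|S\setminus Q|}{\alpha}-\Big(1+\frac{n-|Q|}{\alpha}\Big)\ind{T\subseteq S},&&d(S)=\ind{S\not\subseteq Q}.
\end{align*}
The function $-\ind{T\subseteq S}$ lies in $\cD_n$. It is modular for $|T|=1$, and for $|T|=2$ it differs by a modular function from the entropy vector $\ind{S\cap T\ne\emptyset}$. The only other condition that needs checking is \eqref{eq:K3} for $P_3$ when $T\subseteq S$. There $d(S)=1$ and $\eta(S)=-1-(n-|S\cup Q|)/\alpha$, so it holds. All three pairs are therefore feasible.

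Choose $i\in A$ and, in (e), $j\in B$. In (d), choose $i\in A_1$ and $j\in A_2$. Direct substitution shows the following.
\begin{itemize}
\item In (a) and (b), $P_2(N\setminus A)$ gives the upper end and $P_3(\{i\},\emptyset)$ gives the lower end.
\item In (d) and (e), $P_1(\{i,j\})$ gives the lower end $-1$.
\item In (d), $P_3(\{i,j\},\emptyset)$ gives $J+n/\alpha$.
\item In (e), $P_3(\{i,j\},C)$ and $P_3(\{i,j\},\emptyset)$ give the two arguments of the maximum in \eqref{eq:cmi}.
\end{itemize}
This proves the table.

\subsection{Proof of \eqref{eq:critical}: The exceptional case}
Only the lower bound remains. Let $|C|=\alpha$, $i\in A$ and $j\in B$. We spread the displaced mass over many scales of $\bX_C$. For $u\ge0$, write
\[
\Lambda_u=\log\frac{u_{ABC}\,u_C}{u_{AC}\,u_{BC}}=\sum_S\lambda(S)\log\frac1{u_S}.
\]

Fix a small constant $\theta>0$, and take $\eps$ small in terms of $\theta$. Put $\ell=(\theta/\eps)^{1/\alpha}$ and $K=\lfloor\log_2\ell\rfloor-1$, so that $\log K=\log L+O(1)$. For $1\le k\le K$, the cube $Z_k=[2^k,2^{k+1})^C$ has volume $\nu_k=2^{k\alpha}$. Let
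\[
E_k=\big\{\bx\in[0,\ell)^{N\setminus C}:(x_i-x_j)\bmod\ell<t_k\ell\big\},\qquad
t_k=\frac{\eps}{\theta K\nu_k\ell^{\,n-|C|}}\le1.
\]
Define
\[
\eps f(\bx)=\theta\sum_{k=1}^K\ind{\bx\in E_k\times Z_k},\qquad
u(\bx)=\eps f(\bx)+\sum_{k=1}^K\frac{\theta}{K\nu_k^2}\,\ind{\bx\in[-1,0)^{N\setminus C}\times Z_k}.
\]
Each piece of $\eps f$ has mass $\eps/K$, so $f$ is a probability density. The function $u$ has supremum at most $\theta$, mass at most $\eps+\theta$, and $\alpha$th moment at most $n(1+2^\alpha)\theta$.

Under the uniform law on $E_k$, the vectors $\bx_A$ and $\bx_B$ are uniform on $[0,\ell)^A$ and $[0,\ell)^B$. Hence, on $E_k\times Z_k$,
\[
u_{AC}=\frac{\eps}{K\nu_k\ell^{|A|}},\quad
u_{BC}=\frac{\eps}{K\nu_k\ell^{|B|}},\quad
u_{ABC}=\theta\ell^{\,n-|A|-|B|-|C|},\quad
u_C\ge\frac{\theta}{K\nu_k^2}.
\]
The volumes $\nu_k$ cancel, and
\[
\bE_f\Lambda_u\ge\log\frac{\theta^2K\ell^{\,n-|C|}}{\eps^2}=\Big(1+\frac n\alpha\Big)L+\log L+O(1).
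\]

Next, let $g$ be uniform on $[0,1)^n$. With $\mathbf e_i,\mathbf e_j$ the coordinate unit vectors, let
\[
u'(\bx)=\eps g(\bx)+\theta g(\bx+\mathbf e_i)+\theta g(\bx+\mathbf e_j).
\]
On $[0,1)^n$ we have $u'_{ABC}=\eps$, $u'_{AC}=u'_{BC}=\eps+\theta$ and $u'_C=\eps+2\theta$. So $\bE_g\Lambda_{u'}=-L+O(1)$.

If $\theta$ is small enough, Lemma \ref{lem:glue} applies to $u$ and $u'$. It gives $\omega_\lambda(\eps)\ge\eps(\bE_f\Lambda_u-\bE_g\Lambda_{u'})-O(\eps)$, which is the required bound.

\subsection{Proof of Theorem \ref{thm:univ}: Information inequalities}\label{sec:univ}
For $\eta\in\cD_n$, put $\bar\eta(S)=\sum_{i\in S}\eta(i)-\eta(S)$. Subadditivity gives
\begin{equation}\label{eq:defect}
0\le\bar\eta(S)\le\bar\eta(N)=\ip{\tau}{\eta}.
\end{equation}
Both $b$ and $\tau$ are balanced. So $\rho(b)$ is the maximum of $\ip{b}{\cdot}$ over
\[
\mathcal B=\{\eta\in\cD_n:\ \eta(i)=0\text{ for all }i,\ \ip{\tau}{\eta}=1\},
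\]
which is nonempty, and compact by \eqref{eq:defect}. Also, $|\ip{b}{\eta}|=|\ip{b}{\bar\eta}|\le M\ip{\tau}{\eta}$. Hence $M+\rho(b)\ge0$ and
\begin{equation}\label{eq:sandwich}
0\le\ip{\lambda}{\eta}\le\big(M+\rho(b)\big)\ip{\tau}{\eta}\qquad\text{for all }\eta\in\cD_n.
\end{equation}

Let $\delta_-$ and $\delta_+$ be the minimum and the maximum in the definition of $\Delta(\lambda)$. Every $d$ as in \eqref{eq:K1} is the average of the functions $\ind{d(S)>t}$ over $t\in(0,1)$. Thus $\delta_-\le\ip{\lambda}{d}\le\delta_+$.

The maximum $\delta_+$ is attained at $\one$. Indeed, any other nondecreasing $\{0,1\}$-valued $d$ vanishes on a singleton, so $\ip{\tau}{d}\le n-2=\ip{\tau}{\one}-1$. At the same time, $\ip{b}{d}\le\ip{b}{\one}+M$.

For the pair in \eqref{eq:profile}, \eqref{eq:crude} gives $\eta(i)\lesssim1/\alpha$ and $-1\lesssim\eta(N)$. So $\ip{\tau}{\eta}\lesssim1+n/\alpha$, and \eqref{eq:sandwich} gives
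\[
\delta_-\le\ip{\lambda}{z}\lesssim\Big(1+\frac n\alpha\Big)\big(M+\rho(b)\big)+\delta_+.
\]
By \eqref{eq:diff}, the right side of \eqref{eq:univ} is admissible, and is therefore at least $\kappa(\lambda)$.

Feasible pairs reach both ends of this interval. For the lower end, take $\eta=0$ and a minimizing $d$. For the upper end, take a maximizer $\eta^*\in\mathcal B$ for $\rho(b)$, and let
\[
\eta(S)=\frac{|S|}{\alpha}+\Big(1+\frac n\alpha\Big)\eta^*(S),\qquad d=\one.
\]
This pair is feasible because $\eta^*(i)=0$ and, by \eqref{eq:defect}, $\eta^*(S)\ge-1$. This proves \eqref{eq:univ}.

It follows that $k_b$ is admissible exactly when $\rho(b)\le0$. This means that $\ip{b}{\cdot}\le0$ on $\cD_n$. Since $b$ is balanced, that is equivalent to the same inequality on $\Gamma_n^*$.

\subsection{Proof of Corollary \ref{cor}: Non-polyhedrality and undecidability}
The linear map $\eta\mapsto\eta^{\rm ti}$ vanishes on $\cM_n$. By (F3) and continuity, it sends $\cD_n$ into $\aent$. If $\eta$ is nondecreasing, then $\eta-\eta^{\rm ti}$ is a nonnegative modular function, and so is an entropy vector. Hence $\aent=\cD_n\cap\Gamma_n$.

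(i) Suppose that $\kappa$ is a maximum of finitely many linear functions. Then \eqref{eq:univ} shows that $\rho$ is piecewise linear with finitely many pieces. The values of a balanced $b$ on the sets with at least two elements are arbitrary, so $\rho$ is the support function of $\mathcal B$. Therefore $\mathcal B$ is a polytope. By \eqref{eq:defect}, $\cD_n$ is the sum of $\cM_n$ and the cone over $\mathcal B$. So $\cD_n$ and $\aent$ are polyhedral, contrary to (F2).

(ii) We use the reduction to balanced inequalities from \cite{Chan}. Given an integer $a$, define the balanced integer set function $b$ by $\ip{b}{\eta}=\ip{a}{\eta^{\rm ti}}$. By the decomposition above, $\ip{a}{\cdot}\le0$ on $\Gamma_n^*$ if and only if $\sum_{S\ni i}a(S)\le0$ for all $i$ and $\ip{b}{\cdot}\le0$ on $\Gamma_n^*$. The first condition can be checked directly. By Theorem \ref{thm:univ}, the second says that the computable rational number $k_b$ is admissible for $M\tau+b$. A decision procedure for admissibility would thus contradict (F6).

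(iii) A matroid is almost entropic if and only if each of its connected components is, and components with one element always are. So (F5) remains true for connected matroids on $n\ge2$ elements. Let $\mathrm{rk}$ be the rank function of such a matroid.

The cone $\Gamma_n$ is defined by the elemental inequalities $\eta(N)\ge\eta(N\setminus\{i\})$ and
\[
I_\eta(i;j|T):=\eta(T\cup\{i\})+\eta(T\cup\{j\})-\eta(T\cup\{i,j\})-\eta(T)\ge0,
\]
where $i\ne j$ and $T\subseteq N\setminus\{i,j\}$. Define $b$ by $\ip{b}{\eta}=-\sum I_\eta(i;j|T)$, where the sum is over the triples with $I_{\mathrm{rk}}(i;j|T)=0$. Then $b$ is balanced and $\rho(b)\le0$. So $k_b$ is admissible for $M\tau+b$, and a smaller number is admissible if and only if $\rho(b)<0$.

It remains to show that $\rho(b)=0$ if and only if $\mathrm{rk}$ is almost entropic. If $\mathrm{rk}$ is almost entropic, then $\ip{b}{\mathrm{rk}}=0$ and $\ip{\tau}{\mathrm{rk}}=n-\mathrm{rk}(N)>0$. Hence $\rho(b)=0$.

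Conversely, let $\eta\in\mathcal B$ satisfy $\ip{b}{\eta}=0$. Then $\eta^{\rm ti}$ is almost entropic, and it is nonzero because $\ip{\tau}{\eta^{\rm ti}}=1$. It satisfies $\eta^{\rm ti}(N)=\eta^{\rm ti}(N\setminus\{i\})$ for all $i$, and $I_{\eta^{\rm ti}}=I_\eta$. So it meets with equality every elemental inequality that $\mathrm{rk}$ meets with equality, and therefore lies in the smallest face of $\Gamma_n$ containing $\mathrm{rk}$. By (F4), it is a positive multiple of $\mathrm{rk}$, which is thus almost entropic. Now (F5) completes the proof.

\appendix

\begin{lemma}\label{lem:est}
Let $p\in\cC$, let $0<\eps\le\ue^{-2}$, and let $f$ be a probability density with $\eps f\le p$. For $S\ne\emptyset$, put $D_S=D(f_S\|p_S)$. Then $\h{p_S}$ and $\h{f_S}$ are finite, and for each fixed $\gamma\ge0$,
\begin{align}
\h{f_S}&\ge-\Big(1+\frac{n-|S|}{\alpha}\Big)D_S-O(1),\label{eq:estlow}\\
\h{f_S}&\le\gamma D_S+\Big(\frac{|S|}{\alpha}-\gamma\Big)_+L+\ind{\alpha\gamma=|S|}\log L+O(1).\label{eq:estup}
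\end{align}
The implied constants depend only on $n,\alpha,v,m,\gamma$.
\end{lemma}

\begin{IEEEproof}
Let $\|\cdot\|$ be the maximum norm, $s=|S|$ and $k=n-s$. Suppose that $k\ge1$, and fix $\bx_S$. Define $R$ by $m(2R)^k=p_S(\bx_S)/2$. For almost every $\bx_S$, the cube $\{\|\by\|\le R\}\subset\bR^k$ carries at most half of the mass of $p(\bx_S,\cdot)$. Hence
\[
\int\|\by\|^\alpha p(\bx_S,\by)\ud\by\ge\tfrac12R^\alpha p_S(\bx_S).
\]
Integrating over $\bx_S$ gives
\begin{equation}\label{eq:Lr}
\bE_p\big[p_S^{\alpha/k}\big]\le2^{\alpha+1}(2m)^{\alpha/k}v.
\end{equation}
So $p_S(\log p_S)_+$ is integrable. For $k=0$ the same follows from $p<m$. The negative part of $p_S\log p_S$ is integrable by the inequality $t\log(1/t)\le ty+\ue^{-y}$, with $y=\|\bx_S\|^\alpha$. Thus $\h{p_S}$ is finite. So is $\h{f_S}$, because $f\in(\alpha,v/\eps,m/\eps)\text{--}\mathcal{AC}^n$. Since $f_S\le p_S/\eps$, the function $f_S\log p_S$ is also integrable, and $\h{f_S}+D_S=-\bE_f\log p_S$.

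For a function $G$ of $\bx_S$ that is positive $p$-almost surely, Jensen's inequality gives the usual variational bound
\begin{equation}\label{eq:DV}
\bE_f\log G\le D_S+\log\bE_pG.
\end{equation}
For $k\ge1$, take $G=p_S^{\alpha/k}$ and use \eqref{eq:Lr}. This gives $\bE_f\log p_S\le(k/\alpha)D_S+O(1)$, which is \eqref{eq:estlow}. For $k=0$, use $\bE_f\log p\le\log m$.

For \eqref{eq:estup}, compare $f_S$ with the probability density
\[
\psi(\bx)=Z^{-1}(1+\|\bx\|)^{-\alpha\gamma}\,\ue^{-\eps\|\bx\|^\alpha},\qquad\bx\in\bR^S.
\]
Its normalizing constant satisfies
\[
Z\le s2^s\Big(1+\int_1^\infty t^{s-1-\alpha\gamma}\,\ue^{-\eps t^\alpha}\ud t\Big).
\]
This is $O(1)$ if $\alpha\gamma>s$, $O(L)$ if $\alpha\gamma=s$, and $O(\ue^{(s/\alpha-\gamma)L})$ if $\alpha\gamma<s$. Since $D(f_S\|\psi)\ge0$,
\[
\h{f_S}\le\log Z+\gamma\,\bE_f\log\big[(1+\|\bX_S\|)^\alpha\big]+\eps\,\bE_f\|\bX_S\|^\alpha.
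\]
The last term is at most $v$, because $\eps f\le p$. By \eqref{eq:DV}, the middle term is at most $\gamma D_S+\gamma\log[2^\alpha(1+v)]$.
\end{IEEEproof}

\begin{lemma}[cf. \cite{Chan}]\label{lem:cone}
If a probability density $f$ has a finite $\alpha$th moment and finite marginal entropies, then $S\mapsto\h{f_S}$ belongs to $\cD_n$.
\end{lemma}

\begin{IEEEproof}
Let $\psi$ be the density on $\bR$ proportional to $\ue^{-|x|^\alpha}$. The set function $-D(f_S\|\psi^{\otimes S})$ differs from $\h{f_S}$ by a modular function. Take a refining sequence of finite interval partitions of $\bR$ that generates the Borel sets, and quantize every coordinate. The relative entropies of the quantized laws converge to $D(f_S\|\psi^{\otimes S})$ \cite[Ch.~5]{Gray}. Each quantized reference law is a product. So the negatives of these relative entropies form a member of $\Gamma_n^*+\cM_n$, and the claim follows in the limit.
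\end{IEEEproof}

\begin{lemma}\label{lem:first}
Let $p=r+\eps f$ and $q=r+\eps g$ belong to $\cC$, where $r\ge0$ and $f,g$ are probability densities. Then, for every $S\ne\emptyset$,
\[
\Big|\h{p_S}-\h{q_S}-\eps\Big(\bE_f\log\frac1{p_S}-\bE_g\log\frac1{q_S}\Big)\Big|\le\eps.
\]
\end{lemma}

\begin{IEEEproof}
Pointwise, with terms having a zero prefactor read as zero,
\[
-p_S\log p_S+r_S\log r_S=\eps f_S\log\frac1{p_S}-r_S\log\frac{p_S}{r_S}.
\]
Moreover, $0\le r_S\log(p_S/r_S)\le p_S-r_S=\eps f_S$. Hence $r_S\log r_S$ is integrable, and
\[
\h{p_S}+\int r_S\log r_S-\eps\,\bE_f\log\frac1{p_S}\in[-\eps,0].
\]
Subtract the same relation for $q$ and $g$.
\end{IEEEproof}

\begin{lemma}\label{lem:glue}
If $\cC\ne\emptyset$, there is $\sigma>0$, independent of $\eps$, with the following property. Let $f,g$ be probability densities, and let $u\ge\eps f$ and $u'\ge\eps g$ be $\sigma$-small. Then there are $p,q\in\cC$ with $\frac12\|p-q\|_1=\eps$ such that, for every $S\ne\emptyset$,
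\[
\Big|\h{p_S}-\h{q_S}-\eps\Big(\bE_f\log\frac1{u_S}-\bE_g\log\frac1{u'_S}\Big)\Big|\le\eps.
\]
\end{lemma}

\begin{IEEEproof}
The inequalities defining $\cC$ are strict. So truncating and renormalizing a member gives some $p^0\in\cC$ that vanishes outside a cube $(-R,R)^n$. The map
\[
\phi(x)=R+|x|+\lfloor|x|\rfloor+\ind{x<0}
\]
is an injective, piecewise isometric map of $\bR$ into $[R,\infty)$. It preserves Lebesgue measure and satisfies $\phi(x)\le R+1+2|x|$.

Let $\tilde u,\tilde f$ be the images of $u,f$ under $\phi$ applied to every coordinate. Let $\tilde u',\tilde g$ be the images of $u',g$ under $-\phi$. Put
\[
r=tp^0+(\tilde u-\eps\tilde f)+(\tilde u'-\eps\tilde g),\qquad
p=r+\eps\tilde f,\qquad q=r+\eps\tilde g,
\]
where $t=1+\eps-\int u-\int u'$. For $\sigma\le1/2$ we have $t\in[0,1]$, and $p,q$ are probability densities.

The three terms of $r$ live on the disjoint sets $(-R,R)^n$, $[R,\infty)^n$ and $(-\infty,-R]^n$, and $\tilde f,\tilde g$ live on the second and third. Hence $\frac12\|p-q\|_1=\eps$, and the essential suprema of $p$ and $q$ are below $m$ if $\sigma<m$. Their $\alpha$th moments exceed that of $p^0$ by at most a constant multiple of $\sigma$. So $p,q\in\cC$ if $\sigma$ is small enough.

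Finally, $p_S=\tilde u_S$ on $[R,\infty)^S$. Therefore $\bE_{\tilde f}\log(1/p_S)=\bE_f\log(1/u_S)$, and likewise $\bE_{\tilde g}\log(1/q_S)=\bE_g\log(1/u'_S)$. Lemma \ref{lem:first} finishes the proof.
\end{IEEEproof}

\end{document}
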